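\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Affine Digit Serial Methods:\\
The Analytic Functions They Compute and the Tables They Need}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

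\begin{abstract}
We determine the real analytic functions that can be computed by an affine digit serial method (DSM).
This is an exact recurrence with a fixed number of registers, in which each digit selects an affine update and the invariant holds whichever digits are selected.
The division, square root, and CORDIC recurrences are examples.
Locally, and with auxiliary operands allowed, the functions so computed are exactly the implicitly elementary ones.
In particular, no such method computes the error function, the Gamma function, or the Bessel function $J_0$.
For methods with rational multipliers we also bound the table of additive constants.
If the first $n$ steps use multipliers of $h$ bits and constants spanning a $\Q$-vector space of dimension $K$, then a transcendental function requires $K\log(nh)\ge cn$.
For multipliers of polynomial length, a finite table therefore suffices only for algebraic functions, and the optimal table size for every other implicitly elementary function has order $n/\log n$.
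\end{abstract}

\section{Introduction}

Let $F$ be a real analytic function and $X$ an operand.
A digit serial method (DSM) approaches $V=F(X)$ by repeatedly selecting a digit and using it to update a few registers.
The registers hold an estimate of $V$, together with a residual from which the next digit is selected.
Ferguson, Bingham, Erk\"ok, Harrison, and Leslie-Hurd~\cite{source} analyze such methods for division and square root through invariants that do not depend on the digit selection function, and they observe that higher roots can be treated in the same way.

This paper determines how far that approach reaches.
We consider \emph{affine} DSM (Definition~\ref{def:dsm}): the number of registers is fixed, the arithmetic is exact, each digit selects an affine map of the registers, and the invariant holds for every string of digits.
The estimate and the residual may be any semialgebraic functions of the registers of bounded complexity.
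There are three main results.
\begin{itemize}
\item An analytic function computed by an affine DSM is \emph{implicitly elementary} on a dense open set: it solves a nonsingular system of equations built from polynomials and exponentials. This holds however the coefficients of the method are chosen (Symmetry Theorem~\ref{thm:symmetry} and Corollary~\ref{cor:elementary}).
\item If the function is not algebraic, and the multipliers are rational numbers of polynomial bit length, then the first $n$ steps must add at least $cn/\log n$ constants that are linearly independent over $\Q$ (Table Theorem~\ref{thm:table}).
\item Both conclusions are sharp. Locally, and with auxiliary operands, every implicitly elementary function has such a method with $O(n/\log n)$ constants, and an algebraic function needs no table at a generic point (Theorem~\ref{thm:construction}).
\end{itemize}

Many individual methods are known; see~\cite{EL} for division and square root, and~\cite{Volder,MullerBook} for CORDIC and related algorithms, whose tables have $O(n)$ entries.
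Sch\"onhage observed that $\log 2$ and $\log 3$ suffice in principle for the exponential, and reductions with small tables are in current use~\cite{Johansson}.
The Table Theorem shows that, in a rational affine DSM, a finite table forces multipliers of exponential length.

The closest converse results concern narrower models.
Muller~\cite{Muller94} showed that piecewise smooth functions computed on-line by finite automata are piecewise affine.
Feng and K\"aenm\"aki~\cite{FK} classified the analytic curves that contain a self-affine set; there the affine maps do not vary with the step, and the whole state lies on the curve.
Charina and Protasov~\cite{CP} showed that analytic limits of level-dependent subdivision with masks of bounded support are exponential polynomials; there the digits are radix digits of a single operand, and the output is linear in the state.
We know of no earlier converse that covers CORDIC, and of no earlier lower bound on the tables of such methods.

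Extracting a group from a large grid of coincidences is an idea of the kind used by Elekes and Szab\'o~\cite{ES}.
Our other tools are o-minimal geometry, the differential algebra of Ax and Rosenlicht, and a transcendence theorem of Waldschmidt and Masser.

\section{Affine DSM}

A family of semialgebraic maps has \emph{bounded complexity} if their graphs are Boolean combinations of a bounded number of polynomial inequalities of bounded degree.
The coefficients are arbitrary real numbers.

Let $U\subset\R^m$ be a compact box with nonempty interior, and let $F$ be real-valued and analytic on a neighborhood of $U$.
We call $F$ \emph{algebraic} if $p(X,F(X))=0$ for some nonzero real polynomial $p$.
Algorithm~\ref{alg:affine} has $d$ real registers and a finite digit set $D$.
Its \emph{multipliers} $A_i(v)\in\R^{d\times d}$ and \emph{addends} $b_i(v)\in\R^d$ may depend in any way on the step $i$ and the digit $v$.

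\begin{algorithm}[h]
\caption{Affine DSM with operand $X\in U$.\label{alg:affine}}
\begin{algorithmic}[0]
\Procedure{DSM\_Affine}{$X$}
\State $r_0 := \mathrm{init}(X)\in\R^d$
\For{$i := 0,1,2,\ldots$}
\State $H_i := \mathrm{head}_i(r_i)\in\R$
\State $R_i := \mathrm{res}_i(r_i)\in\R^m$
\State select $v_{i+1}\in D$
\State $r_{i+1} := A_{i+1}(v_{i+1})\,r_i+b_{i+1}(v_{i+1})$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

For a word $w\in D^i$, write $H_w(X)$ and $R_w(X)$ for the head and the residual after the digits of $w$ have been selected.

\begin{defn}\label{def:dsm}
Algorithm~\ref{alg:affine} is an \emph{affine DSM for $F$} if the maps $\mathrm{init}$, $\mathrm{head}_i$, $\mathrm{res}_i$ are semialgebraic of bounded complexity and the following hold.
\begin{itemize}
\item[(A1)] For every word $w$, the residual $R_w$ has exactly one zero $X_w$ in $U$.
\item[(A2)] $\max_{w\in D^i}|H_w(X_w)-F(X_w)|\to0$ as $i\to\infty$.
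\item[(A3)] There are $\kappa\in(0,1]$ and positive scales $B_i$ with $B_{i+1}\ge2B_i$ such that, for every $w\in D^i$ and every unit vector $\nu\in\R^m$,
\[
\frac{\kappa}{B_{i+1}}\le\max_{v\in D}\,\langle\nu,X_{wv}-X_w\rangle\le\frac1{\kappa B_{i+1}} .
\]
\end{itemize}
\end{defn}

Thus $X_w$ is the operand whose expansion terminates with $w$.
Condition (A2) is a weak form of the loop invariant, and (A3) says that a digit can correct the residual in every direction by about one unit in its place.
No selection rule appears in the definition.
As in~\cite{source}, the invariant must hold whichever digits are selected.
To apply our lower bounds to a given algorithm, it is enough to verify the definition for a subset of its digits, after some leading digits have been fixed.

\lead{Division and square root}
With the divisor $Y$ fixed and $B_{i+1}=\beta_{i+1}B_i$, the methods of~\cite{source} use $H_{i+1}=H_i+v_{i+1}/B_{i+1}$ together with
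\[
R_{i+1}=\beta_{i+1}R_i-v_{i+1}Y
\quad\text{or}\quad
R_{i+1}=\beta_{i+1}R_i-v_{i+1}H_i-\frac{v_{i+1}^2}{2B_{i+1}} .
\]
Both updates are affine, with $X_w=YH_w$ and $X_w=H_w^2$ respectively.
Take $D=\{-1,0,1\}$, and fix enough leading digits to keep $H_w$ in a short positive interval.

\lead{Shift-and-add methods}
For the exponential~\cite{MullerBook}, start from $(R_0,H_0)=(X,1)$, take $D=\{-1,0,1\}$, and let
\[
R_i=R_{i-1}-\log(1+v_i2^{-i}),\qquad H_i=(1+v_i2^{-i})H_{i-1}.
\]
Here $X_w=\sum_i\log(1+v_i2^{-i})$.
CORDIC in rotation mode has $D=\{-1,1\}$ and $X_w=\sum_iv_i\arctan2^{-i}$.
Its scale factor is correct only in the limit, which (A2) permits.

\begin{defn}
An affine DSM is \emph{rational} if all $A_i(v)$ have rational entries.
Its \emph{multiplier length} $h(n)\ge1$ is the largest bit length of a numerator or denominator in the $A_i(v)$ with $i\le n$.
Its \emph{table size} $K(n)$ is the dimension of the $\Q$-vector space $\mathcal T_n$ spanned by $1$ and the entries of the $b_i(v)$ with $i\le n$.
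\end{defn}

Rational combinations of table entries are therefore free.
So are all real constants in $\mathrm{init}$, $\mathrm{head}_i$, and $\mathrm{res}_i$.

\section{Implicitly Elementary Functions}

\begin{defn}
A real analytic function $f$ of one or more variables is \emph{implicitly elementary at $x_0$} if there are complex-valued analytic germs $t_1=f,t_2,\ldots,t_s$ at $x_0$ and complex polynomials $p_j$ such that
\begin{equation}\label{eq:system}
p_j(x,t_1,\ldots,t_s,e^{t_1},\ldots,e^{t_s})=0\qquad(1\le j\le s),
\end{equation}
and the Jacobian of this system with respect to $t$ is nonsingular at $(x_0,t(x_0))$.
\end{defn}

This class goes back to Liouville, and its members are also called exponentially algebraic~\cite{JK}.
Away from singular points it contains the usual elementary functions, their compositions, and their inverses.

Let $\MM$ be the field of quotients of complex-valued analytic germs at a point.
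A $\C$-linear derivation $\delta$ of $\MM$ is \emph{exponential} if $\delta e^u=e^u\delta u$ for every analytic germ $u$.
We use two known results.
\begin{itemize}
\item[(K)] Kirby~\cite[Theorem~1.1]{Kirby}, applied to $\MM$: if every exponential derivation that annihilates the coordinates also annihilates $f$, then $f$ is a component of a solution in $\MM$ of a system \eqref{eq:system} whose Jacobian determinant is nonzero in $\MM$. Hence $f$ is implicitly elementary at points arbitrarily near the given one.
\item[(R)] Rosenlicht~\cite[Proposition~4]{Rosenlicht}: let $\C\subset\FF\subset\EE$ be fields, let $c_j\in\C$ be linearly independent over $\Q$, and let $z_j\in\EE^*$ and $u\in\EE$. If $\sum_jc_j\,dz_j/z_j+du$ vanishes as a K\"ahler differential of $\EE$ over $\FF$, then $u$ and all $z_j$ are algebraic over $\FF$.
\end{itemize}

A method may have auxiliary operands that are set to constants when it is used.
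The next lemma shows that this cannot lead outside the class, even when the constants are singular values for \eqref{eq:system}.

\begin{lem}\label{lem:restrict}
Let $F$ be analytic on an open box and implicitly elementary at one point.
Then $F$, and every function obtained from $F$ by fixing some operands, is implicitly elementary on a dense open subset of its domain.
\end{lem}

\begin{proof}
It suffices to treat $X=(x,y)$ with $y$ a single operand, and $f(x)=F(x,0)$.
The general case follows by repetition, and the claim for $F$ follows by adding a dummy operand.

\emph{Descent.}
Take a system \eqref{eq:system} for $F$ and put $\EE=\C(X,t,e^t)$.
By nonsingularity, $\EE$ is closed under the derivatives $\partial_i=\partial/\partial X_i$, and its differentials over $\C$ are spanned by the $dX_i$ and the forms $\omega_j=d(e^{t_j})/e^{t_j}-dt_j$.
So the space $N_\EE$ of forms that vanish on every $\partial_i$ has a basis chosen among the $\omega_j$.
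Let $\FF_0$ be generated over $\C$ by $X$, $F$, and all derivatives of $F$.
Let $\FF$ be its algebraic closure in $\EE$, which is a finite extension, and define $N_\FF$ like $N_\EE$.

The Lie derivatives $a\,db\mapsto(\partial_ia)\,db+a\,d(\partial_ib)$ annihilate each $\omega_j$ and preserve $N_\FF$.
In the chosen basis, the subspace $\EE\cdot N_\FF$ of $N_\EE$ is therefore closed under differentiation of coordinates.
The derivative of a vector of its reduced echelon basis has zeros in all pivot positions, so that basis has constant coordinates.
Its vectors thus have the form
\[
\zeta=\sum_jc_j\frac{dz_j}{z_j}+du,\qquad c_j\in\C,\quad z_j,u\in\EE .
\]
After replacing the $z_j$ by monomials in them, we may assume that the $c_j$ are linearly independent over $\Q$.
Each $\zeta$ vanishes over $\FF$, so $z_j,u\in\FF$ by (R).
The forms $\zeta$ therefore span $N_\FF$, which contains $dF-\sum_i\partial_iF\,dX_i$.
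Consequently, a $\C$-linear derivation of $\FF$ into an extension field annihilates $F$ whenever it annihilates $X$ and every $\zeta$.

\emph{Expansion.}
Let $O$ be any small open box in the domain of $f$, and let $\MM_O$ be the field of quotients of analytic functions on $O$.
By the identity theorem, Taylor expansion in $y$ embeds $\FF_0$ in $\MM_O((y))$.
By Puiseux's theorem this extends to an embedding of $\FF$ in $\MM'((y^{1/q}))$, for some $q$ and some finite extension $\MM'$ of $\MM_O$.
The field $\MM'$ embeds in the field of germs $\MM$ at any point of $O$ outside a proper analytic subset.
These embeddings commute with $\partial/\partial x_i$, because derivations extend uniquely to algebraic extensions.

For each $\zeta$, write $z_j=y^{a_j}\bar z_j(1+\varepsilon_j)$, where $\bar z_j\in\MM'$ and $\varepsilon_j$ has positive order in $y$.
Choose the point of $O$ so that all $\bar z_j$ are analytic and nonzero there.
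Expand $u+\sum_jc_j\log(1+\varepsilon_j)=\sum_au_ay^a$.
If a $\C$-linear derivation $\delta$ of $\MM$ acts on series coefficientwise, then
\[
\zeta(\delta)=\sum_jc_j\frac{\delta\bar z_j}{\bar z_j}+\sum_a(\delta u_a)\,y^a .
\]
This vanishes for every $\delta=\partial/\partial x_i$.
Hence $u_0+\sum_jc_j\log\bar z_j$ is constant, and so is $u_a$ for $a\ne0$.
It follows that $\zeta(\delta)=0$ for every exponential derivation $\delta$.
If in addition $\delta x=0$, then $\delta F=0$, and the constant term of this series gives $\delta f=0$.
By (K), $f$ is implicitly elementary somewhere in $O$.
\end{proof}

\section{Digit Strings}

Fix an affine DSM for $F$, and let $\mathcal G$ be the graph of $F$ over $U$.
By (A3),
\begin{equation}\label{eq:tail}
|X_{wz}-X_w|\le\frac{2}{\kappa B_{i+1}}\qquad\text{for $w\in D^i$ and every word $z$}.
\end{equation}
So every infinite word $\omega$ has a limit operand $X_\omega\in U$.
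We represent a step by the matrix
$\left(\begin{smallmatrix}A_i(v)&b_i(v)\\0&1\end{smallmatrix}\right)$.
The matrix $M_w$ of a word placed at given positions is the product of the matrices of its steps, with later steps on the left.

\begin{lem}\label{lem:limit}
For every $i$ and every infinite word $u$ there are semialgebraic maps $\varphi_1,\ldots,\varphi_s$, whose number and complexity are bounded independently of $i$ and $u$, such that
\[
\forall w\in D^i\ \exists\sigma:\quad (X_{wu},F(X_{wu}))=\varphi_\sigma(M_w).
\]
\end{lem}

\begin{proof}
Let $u_N$ consist of the first $N$ digits of $u$, and let $y_N(w)$ be one coordinate of $(X_{wu_N},H_{wu_N}(X_{wu_N}))$.
By (A2), it converges to the corresponding coordinate $y(w)$ of $(X_{wu},F(X_{wu}))$.
By (A1) and quantifier elimination, $y_N(w)$ is a semialgebraic function of $M_w$ of bounded complexity, because $u_N$ only contributes a constant matrix factor.

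We use the following observation.
\begin{itemize}
\item[($*$)] At each argument of a semialgebraic function, one of the polynomials describing its graph vanishes at the function value without vanishing identically in the last variable.
\end{itemize}
Otherwise nearby values would satisfy the same sign conditions.
Number these polynomials.
After passing to a subsequence of $N$, split $D^i$ into boundedly many classes on each of which the same index works for all $N$.

On one class, $y_N(w)$ is a root of a nonzero polynomial $L_N(\mathbf m_w)$.
Here $\mathbf m_w$ lists the monomials of bounded degree in the entries of $M_w$, and $L_N$ is a linear map into polynomials of bounded degree.
Restrict $L_N$ to the span of the $\mathbf m_w$, scale it to norm one, and take a limit point $L\ne0$.
Then $y(w)$ is a root of $L(\mathbf m_w)$.
The $\mathbf m_w$ with $L(\mathbf m_w)=0$ span a smaller space, and we repeat the argument for them.
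After boundedly many rounds, every $y(w)$ is a root of a nonzero polynomial $L(\mathbf m_w)$.
The $j$th real root of such a polynomial is a semialgebraic function of $M_w$; set it to zero where it is undefined.
The maps $\varphi_\sigma$ are all combinations of these functions for the $m+1$ coordinates.
\end{proof}

\lead{Definable sets}
From now on, \emph{definable} refers to the o-minimal structure $\R_{\mathrm{an},\exp}$~\cite{DM94,DM96}.
It contains the semialgebraic sets, $\mathcal G$, and the graphs of $\log$ and $\arctan$.
Objects are \emph{uniformly definable} if they belong to one definable family as the data vary.
We use the following standard facts.
Uniformly definable sets split into boundedly many uniformly definable analytic cells, on which given uniformly definable maps are analytic.
A cell is a contractible analytic manifold.
The relative boundary of a definable subset of a cell has smaller dimension than the cell.

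We also use a theorem of Kurdyka and Parusi\'nski~\cite{KP}.
Uniformly definable subsets of $\R^m$ split into boundedly many pieces, in each of which any two points are joined by an arc of length at most $C_m$ times their distance.
The constant $C_m$ depends only on $m$.

\begin{lem}\label{lem:escape}
There is $\theta<1$ with the following property.
For every definable family of sets $S\subset\R^m$ with empty interior there is $C$ such that, for every $S$ in the family, finite word $p$, infinite word $u$, and $\ell\ge0$,
\[
\#\{w\in D^\ell: X_{pwu}\in S\}\le C\theta^\ell|D|^\ell .
\]
\end{lem}

\begin{proof}
Put $\varepsilon=\kappa^2/16$, and choose $t$ with $2^{1-t}\le\kappa^2/4$.
Split $S$ into cells, all of dimension less than $m$.
Using a finite net of unit vectors, split each cell into parts on which some fixed unit vector $\nu$ satisfies $|\langle\nu,\tau\rangle|\le\varepsilon|\tau|/C_m$ for all tangent vectors $\tau$ of the cell.
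Apply~\cite{KP} to these parts and integrate along arcs.
This divides $S$ into boundedly many pieces $S'$ such that $|\langle\nu,Y'-Y\rangle|\le\varepsilon|Y'-Y|$ for $Y,Y'\in S'$.

We claim that every word $q$ has a continuation $z\in D^t$ such that no infinite extension of $qz$ has its limit in $S'$.
Let $q$ have length $i$.
We may assume that some extension of $q$ has a limit $Y\in S'$.
By \eqref{eq:tail}, every other such limit $Y'\in S'$ satisfies $|\langle\nu,Y'-Y\rangle|\le\kappa/(4B_{i+1})$.
Choose the sign of $\nu$ so that $\langle\nu,X_q-Y\rangle\ge0$, and choose each digit of $z$ to attain the maximum in (A3).
Then $\langle\nu,X_{qz}-Y\rangle\ge\kappa/B_{i+1}$, and later digits move the operand by at most $\kappa/(4B_{i+1})$.
This proves the claim.
Each piece therefore accounts for a fraction at most $(1-|D|^{-t})^{\lfloor\ell/t\rfloor}$ of the words.
\end{proof}

\section{Symmetry of a DSM}

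The next theorem finds a Lie group behind every affine DSM.
For a map $\psi$ into $\R^m\times\R$, we write $\psi^X$ for its first $m$ coordinates.

\begin{thm}[Symmetry Theorem]\label{thm:symmetry}
Consider an affine DSM for $F$.
Every infinite set of positive integers has an infinite subset $\mathcal N$ for which there are $c>0$ and $\rho\le d+1$ as follows.
For each $n\in\mathcal N$ there exist
\begin{itemize}
\item a window of $\ell\ge cn$ consecutive positions in $[1,n]$, and a choice of all digits outside it, so that each $w\in D^\ell$ determines a limit operand $X(w)$;
\item a set $W\subset D^\ell$ with $|W|\ge c|D|^\ell$, and matrices $a(w)\in\GL_\rho(\R)$;
\item an analytic cell $P\subset\GL_\rho(\R)$ and a semialgebraic map $\psi:\GL_\rho(\R)\to\R^{m+1}$, both uniformly definable;
\item a Lie algebra $\fr l$ of real $\rho\times\rho$ matrices,
\end{itemize}
with these properties.
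\begin{itemize}
\item[(i)] For every $a\in P$, the tangent space satisfies $a^{-1}T_aP\subset\fr l$.
\item[(ii)] Let $w\in W$ and $a=a(w)$. Then $a\in P$ and $\psi^X(a)=X(w)$. There is an analytic semialgebraic map $\psi_a$ on a neighborhood of $a$ in $\GL_\rho(\R)$ that agrees there with $\psi$ on $P$, such that $d\psi_a^X$ has rank $m$ on $T_aP$ and
\[
\psi_a(a\,e^{\xi_1}\cdots e^{\xi_m})\in\mathcal G\qquad\text{for all small }\xi_1,\ldots,\xi_m\in\fr l .
\]
\item[(iii)] If the method is rational, then $a(w)=\left(\begin{smallmatrix}A&b\\0&1\end{smallmatrix}\right)$, where $A$ has rational entries of $O(nh(n))$ bits and $b$ has entries in $\mathcal T_n$.
\end{itemize}
\end{thm}

\begin{proof}
Put $k=(d+1)^2+1$.
We pass to subsequences of $n$ and decrease $c$ as needed.

\emph{Invertible blocks.}
For an interval $J$ of positions, let $\rho(J)\in[1,d+1]$ be the least rank of the matrix of a word placed on $J$.
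This number cannot decrease when $J$ shrinks.
Start with an interval in $[1,n]$ of length $(2k+1)^{d+1}\lfloor n/(2k+1)^{d+1}\rfloor$, and divide it into $2k+1$ equal parts.
If some part has a larger value of $\rho$, pass to that part and divide again.
This happens at most $d$ times.
We obtain an interval $J$ whose $2k+1$ parts have length $\ell\ge cn$ and the same least rank $\rho$ as $J$.

Fill the odd-numbered parts with words $z_0,\ldots,z_k$ of rank $\rho$, and fix the digits outside $J$ arbitrarily.
Fill the even-numbered parts with independent uniformly random words $w_1,\ldots,w_k$.
Let $I_j$ be the image of $M_{z_j}$, with a basis of columns of $M_{z_j}$ that ends with the last column.
The matrix of $z_{j-1}w_jz_j$ has rank at least $\rho$, so the matrix of $w_jz_j$ maps $I_{j-1}$ isomorphically onto $I_j$.
Let $a_j=a_j(w_j)\in\GL_\rho(\R)$ represent this map.
If the method is rational, then matrix multiplication and Cramer's rule show that $a_j$ has the form in (iii).

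The matrix of all digits up to the end of $J$ is a fixed linear function of $a_k\cdots a_1$.
By Lemma~\ref{lem:limit}, the limit operand $X$ therefore satisfies
\begin{equation}\label{eq:true}
(X,F(X))=\varphi_\sigma(a_k\cdots a_1)
\end{equation}
for one of boundedly many semialgebraic maps $\varphi_\sigma$ of bounded complexity.

\emph{Smallest cells.}
For $j=1,\ldots,k$ in turn, consider all subsequences of $n$ and all uniformly definable sets $P_j\subset\GL_\rho(\R)$ such that $\Pr[a_j\in P_j]$ is bounded away from zero.
Choose them so that $\dim P_j$ is constant and as small as possible.
By cell decomposition we may take $P_j$ to be an analytic cell.
By minimality, the subsets of $P_j$ of smaller dimension in any one definable family have probability tending uniformly to zero.

The same is true in $\Pi=P_1\times\cdots\times P_k$, by induction on the number of factors.
Indeed, if a subset of a product of two cells has smaller dimension, then the points of the first cell over which it has a fiber of full dimension form a uniformly definable set of smaller dimension.

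Let $d_j$ be the largest rank of the differential of $(a_1,\ldots,a_j)\mapsto a_j\cdots a_1$ on $P_1\times\cdots\times P_j$, and let $d_0=0$.
The matrices are invertible, so $d_0\le d_1\le\cdots\le d_k\le\rho^2<k$.
Fix $j$ with $d_j=d_{j-1}$.

\emph{Regular points.}
For each $\sigma$, split $\GL_\rho(\R)$ into boundedly many semialgebraic analytic cells on which $\varphi_\sigma$ is analytic.
Call a point of $\Pi$ \emph{regular} if, on some neighborhood of it in $\Pi$,
\begin{itemize}
\item the product of the first $j-1$ factors has a differential of rank $d_{j-1}$;
\item for each $\sigma$, the full product stays in one of the cells just chosen;
\item for each $\sigma$, the statement $\varphi_\sigma(a_k\cdots a_1)\in\mathcal G$ has a constant truth value.
\end{itemize}
The first condition fails on a proper analytic subset of the connected manifold $\Pi$, and the others fail on relative boundaries.
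So the irregular points form a uniformly definable set of smaller dimension, and their probability tends to zero.

Condition on all words other than $w_j$.
On the open set of those $a_j\in P_j$ that give a regular point, the maps $a_j\mapsto\varphi^X_\sigma(a_k\cdots a_1)$ are analytic.
By Sard's theorem, their values at points of rank less than $m$ form a uniformly definable set with empty interior.
By Lemma~\ref{lem:escape}, $X$ lies in that set with probability $O(\theta^\ell)$.

We can therefore fix $\sigma$ and the words other than $w_j$ so that, for all $w_j$ in a set $W$ of density at least $c$, the tuple $(a_1,\ldots,a_k)$ is a regular point of $\Pi$, equation \eqref{eq:true} holds, and the rank in $a_j$ is $m$.
Take the positions of $w_j$ as the window, and put
\[
P=P_j,\quad a(w)=a_j(w),\quad q=a_{j-1}\cdots a_1,\quad
\psi(a)=\varphi_\sigma(a_k\cdots a_{j+1}\,a\,q).
\]

\emph{The Lie algebra.}
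By the constant rank theorem, the products of the first $j-1$ factors, as these vary near their fixed values, fill a manifold $Q$ of dimension $d_{j-1}$ through $q$.
Let $\fr l$ consist of the matrices $\xi$ for which the vector field $q'\mapsto\xi q'$ is tangent to $Q$.
This is a Lie algebra.
For $a\in P$ and $q'\in Q$, the differential of the product of $j$ factors has image $aT_{q'}Q+(T_aP)q'$.
Its dimension is at most $d_j=\dim Q$.
Hence $(T_aP)q'\subset aT_{q'}Q$, which is (i).

For small $\xi_1,\ldots,\xi_m\in\fr l$, the point $e^{\xi_1}\cdots e^{\xi_m}q$ lies in $Q$ near $q$.
Let $a=a(w)$ with $w\in W$.
By regularity, $a_k\cdots a_{j+1}\,a\,e^{\xi_1}\cdots e^{\xi_m}q$ stays in one cell for $\varphi_\sigma$ and is mapped into $\mathcal G$.
Extend $\varphi_\sigma$ locally from that cell by composing it with the nearest-point projection, which is analytic and semialgebraic.
Using this extension in the formula for $\psi$ gives $\psi_a$, and (ii) follows.
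\end{proof}

\begin{cor}\label{cor:elementary}
If $F$ has an affine DSM, then $F$, and every function obtained from $F$ by fixing some operands, is implicitly elementary on a dense open subset of its domain.
\end{cor}

\begin{proof}
Take one $n\in\mathcal N$, one $w\in W$, and $a=a(w)$.
Choose $\xi_1,\ldots,\xi_m\in a^{-1}T_aP$ so that the vectors $d\psi_a^X(a\xi_i)$ are independent.
Then
\[
(x(t),y(t))=\psi_a(a\,e^{t_1\xi_1}\cdots e^{t_m\xi_m})
\]
satisfies $y(t)=F(x(t))$ near $t=0$, and $x$ is a local analytic diffeomorphism.

The matrix entries on the right are polynomials in the $t_i$ and finitely many exponentials $e^{\mu t_i}$.
Each coordinate of $(x,y)$ is algebraic over the field these generate.
Indeed, one of the polynomials in ($*$) works on a set of $t$ of positive measure, and the resulting relation holds identically by analyticity.

Now regard $t$ as a function of $X=x(t)$.
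An exponential derivation $\delta$ obeys the chain rule $\delta g(t)=\sum_i(\partial g/\partial t_i)\,\delta t_i$ for the generators $g$ above, and hence for every function algebraic over them.
So $\delta X=0$ implies $\delta t=0$, and then $\delta F=0$.
By (K), $F$ is implicitly elementary at some point, and Lemma~\ref{lem:restrict} completes the proof.
\end{proof}

\section{DSM Using a Table}

Let $\mathcal L$ be the $\Q$-vector space of all complex logarithms of nonzero algebraic numbers.
The Waldschmidt--Masser theorem~\cite{Waldschmidt}, in the form of~\cite[Theorem~1.6]{Dasgupta}, concerns an $s\times N$ matrix over $\mathcal L$ of rank less than $sN/(s+N)$.
It states that invertible rational row and column operations produce an $s'\times N'$ block of zeros with $s'/s+N'/N>1$.
The following consequence is known and goes back to Emsalem; we include its short derivation.

\begin{lem}\label{lem:logs}
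If a complex subspace $Y\subset\C^s$ contains no nonzero rational vector, then $\dim_\Q(Y\cap\mathcal L^s)\le s(s-1)$.
\end{lem}

\begin{proof}
We use induction on $s$; the cases $s\le1$ are clear.
Suppose $N>s(s-1)$ vectors of $Y\cap\mathcal L^s$ are independent over $\Q$.
Their matrix has rank at most $s-1<sN/(s+N)$.
The zero block has $s'\ge1$, and it gives $N'>(s-s')(s-1)$ independent vectors of $Y\cap\mathcal L^s$ in a rational subspace of dimension $s-s'$.
This contradicts the induction hypothesis.
\end{proof}

\begin{thm}[Table Theorem]\label{thm:table}
Suppose $F$ is not algebraic.
For every rational affine DSM for $F$ there is $c>0$ such that
\[
K(n)\log\bigl(n\,h(n)\bigr)\ge cn\qquad\text{for all large }n .
\]
\end{thm}

The idea is easiest to see for the exponential.
There the $2^{\Theta(n)}$ possible heads are rational numbers of $O(nh)$ bits whose logarithms lie in a space of dimension $K$, and there are only $(nh)^{O(K)}$ such numbers.
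In general, the characters of the group given by Theorem~\ref{thm:symmetry} play the role of these heads.

\begin{proof}
Put $\eta=nh(n)$ and $K=K(n)$.
If the claim fails, then $K\log\eta=o(n)$ on an infinite set of $n$.
Apply Theorem~\ref{thm:symmetry} to that set.
Implied constants below are independent of $n\in\mathcal N$.

\emph{Characters.}
Let $G\subset\GL_\rho(\C)$ be the smallest algebraic group whose Lie algebra $\fr g$ contains $\fr l$.
It is connected, and Chevalley's theorem~\cite[Corollary~7.9]{Borel} gives $[\fr g,\fr g]=[\fr l_\C,\fr l_\C]\subset\fr l_\C$.
The group $G/[G,G]$ is the product of a torus and a vector group $\C^p$.
Let $\alpha:G\to\C^p$ be the projection to the vector group.
Let $\chi=(\chi_1,\ldots,\chi_s)$, with $s\le\rho$, list the determinants of $G$ on the composition factors of $\C^\rho$.

The action on these factors has the unipotent radical as its kernel, and the center of its image acts on each factor by scalars.
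The $\chi_i$ therefore generate a subgroup of finite index in the character group of $G$.
So $(d\chi,d\alpha):\fr g\to\C^s\times\C^p$ has kernel $[\fr g,\fr g]$.
Let $\fr a$ be the image of $\fr l_\C$ under this map, and put
\[
\fr b=\{\lambda:(\lambda,0)\in\fr a\},\qquad
\fr b_0=\operatorname{span}_\C(\fr b\cap\Q^s),\qquad
\fr n=\{\xi\in\fr l_\C:d\chi(\xi)\in\fr b_0\}.
\]
Then $\fr n$ is the full preimage in $\fr g$ of $\fr b_0\times\{z:(0,z)\in\fr a\}$.
The first factor is the Lie algebra of a subtorus and the second is a vector group.
Hence $\fr n$ is the Lie algebra of an algebraic subgroup $N\subset G$.

Fix $a_0=a(w_0)$ with $w_0\in W$.
By (i) and the connectedness of $P$, we have $a_0^{-1}P\subset G$.
Since $P$ is contractible, $\chi(a_0^{-1}a)$ has a continuous coordinatewise logarithm $\lambda(a)\in\C^s$ with $\lambda(a_0)=0$.
Its differential is $\dot a\mapsto d\chi(a^{-1}\dot a)$, and the same formula holds for $\alpha$.
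Integration along a path in $P$ gives
\begin{equation}\label{eq:ina}
\bigl(\lambda(a),\alpha(a_0^{-1}a)\bigr)\in\fr a\qquad(a\in P).
\end{equation}

Each $\chi_i(a_0^{-1}a)$ is a polynomial in $a$ of degree at most $\rho$.
So $P$ splits into boundedly many connected sets on which all their real and imaginary parts have constant signs.
On each set, $\operatorname{Im}\lambda_i$ varies by at most $\pi/2$.
It follows that $\lambda$ is uniformly definable and, since $P$ is connected, that $\operatorname{Im}\lambda=O(1)$.

For $w\in W$, write $\lambda_w=\lambda(a(w))$ and $\gamma_w=a_0^{-1}a(w)$.
Let $\mathcal C$ be the number of cosets of $\fr b_0$ that contain some $\lambda_w$.
We estimate $\mathcal C$ from both sides.

\emph{There are many cosets.}
Let $a=a(w)$ with $w\in W$.
The real algebraic group $N(\R)=N\cap\GL_\rho(\R)$ has Lie algebra $\fr n\cap\fr l$.
By (ii), $\psi_a$ maps a semialgebraic neighborhood of $a$ in $aN(\R)$ into $\mathcal G$.
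If $d\psi_a^X$ had rank $m$ on $a(\fr n\cap\fr l)$, then an open part of $\mathcal G$ would be semialgebraic, and $F$ would be algebraic.
So this rank is less than $m$.

Split the preimage under $\lambda$ of one coset into boundedly many cells $Z$ on which $\psi$ is analytic.
If $a=a(w)\in Z$, then $T_aZ\subset a(\fr n\cap\fr l)$, so $X(w)$ is a critical value of $\psi^X|_Z$.
These critical values form a uniformly definable set with empty interior.
By Lemma~\ref{lem:escape}, each coset accounts for $O(\theta^\ell|D|^\ell)$ words.
Since $|W|\ge c|D|^\ell$ and $\ell\ge cn$, there is $c'>0$ such that, for large $n$,
\begin{equation}\label{eq:many}
\mathcal C\ge e^{c'n}.
\end{equation}

\emph{The cosets span a small space.}
Each $\gamma_w$ has the form in (iii).
Its characteristic polynomial is rational, and all its powers have entries in $\mathcal T_n$.
The logarithm $\upsilon_w$ of its unipotent Jordan factor is a polynomial in $\gamma_w$ with rational coefficients, so $\upsilon_w$ also has entries in $\mathcal T_n$.
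Since $\alpha$ vanishes on semisimple elements, $\alpha(\gamma_w)=d\alpha(\upsilon_w)$.
The vectors $\alpha(\gamma_w)$ therefore span a $\Q$-vector space of dimension at most $\rho^2K$.

Let $\pi$ be a surjective linear map on $\C^s$, defined over $\Q$, with kernel $\fr b_0$.
Then $\pi(\fr b)$ contains no nonzero rational vector.
Each $\chi_i(\gamma_w)$ is a product of eigenvalues of $\gamma_w$, so $\lambda_w\in\mathcal L^s$.
By \eqref{eq:ina}, a rational combination of the pairs $(\lambda_w,\alpha(\gamma_w))$ whose second component vanishes has its first component in $\fr b\cap\mathcal L^s$.
Applying Lemma~\ref{lem:logs} to $\pi(\fr b)$, we obtain
\begin{equation}\label{eq:rank}
\dim_\Q\operatorname{span}_\Q\{\pi\lambda_w:w\in W\}\le\rho^2K+\rho^2 .
\end{equation}

\emph{There are few cosets.}
Consider the group generated by the $\gamma_w$.
Its composition factors on $\C^\rho$ are those of a rational representation, together with a trivial factor.
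The Galois group of $\overline\Q/\Q$ permutes their isomorphism classes, so their determinants take values in one number field $\KK$ of degree at most $\rho!$.
On this group each $\chi_i$ is a product of such determinants, so $\chi_i(\gamma_w)\in\KK$.
By (iii), these numbers have logarithmic height $O(\eta)$.
Thus their orders at all prime ideals are $O(\eta)$, as are the logarithms of the absolute values of their conjugates.

For a prime ideal $\fr p$ of $\KK$, the map $z\mapsto\ord_{\fr p}(e^z)$ extends to a $\Q$-linear form $o_{\fr p}$ on the span of the logarithms of $\KK^*$.
Apply it to vectors coordinatewise; it then commutes with rational matrices.
By \eqref{eq:rank}, there is a set $S$ of $O(K)$ primes such that a vector in the span of the $\pi\lambda_w$ that is annihilated by $o_{\fr p}$ for $\fr p\in S$ is annihilated by every $o_{\fr p}$.
Divide $W$ into classes according to the values $o_{\fr p}(\lambda_w)$ for $\fr p\in S$.
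There are $\eta^{O(K)}$ classes.

Fix a class and a word $w'$ in it.
For every $w$ in the class and every $\fr p$, the vector $o_{\fr p}(\lambda_w-\lambda_{w'})$ lies in $\fr b_0$ and has integer entries of size $O(\eta)$.
These vectors span a subspace $\fr b_1\subset\fr b_0$.
By Cramer's rule, $\fr b_1$ is the kernel of an integer matrix $\pi_1$ with at most $\rho$ rows and entries of size $\eta^{O(1)}$.
For each coordinate $z$ of $\pi_1(\lambda_w-\lambda_{w'})$, the number $e^z$ is then a unit of $\KK$.
Both $\operatorname{Im}z$ and the logarithms of the absolute values of the conjugates of $e^z$ have size $\eta^{O(1)}$.

A unit cube in the logarithmic embedding of $\KK$ contains $O(1)$ units, uniformly in $\KK$.
This is because a quotient of two of them is an algebraic integer of bounded degree with bounded conjugates.
So $z$ takes $\eta^{O(1)}$ values.
The class therefore meets $\eta^{O(1)}$ cosets of $\fr b_1$, and no more cosets of $\fr b_0$.
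Altogether $\mathcal C\le\eta^{O(K)}=e^{o(n)}$, which contradicts \eqref{eq:many}.
\end{proof}

\section{DSM for Implicitly Elementary Functions}

We now construct methods that match both bounds.
The construction combines the classical logarithmic and arctangent steps~\cite{MullerBook} with the proxy argument of~\cite{source}, applied to vectors.
As in~\cite{source}, $\mathrm{RNI}(\Omega)$ is the set of functions $\mathrm{DSF}:\R\to\Z$ with $|z-\mathrm{DSF}(z)|\le\Omega$ for all $z$.
We apply these functions to vectors coordinatewise.

\begin{thm}\label{thm:construction}
Let $f$ be implicitly elementary at $x_0$, let $\beta\ge2$ be an integer, and let $\Omega\ge1/2$.
There are a function $F$ with $F(x,0)=f(x)$ near $x_0$, a rational affine DSM for $F$, and a constant matrix $g$ with the following properties.
\begin{itemize}
\item[(a)] The maps $\mathrm{init}$, $\mathrm{head}_i$, and $\mathrm{res}_i$ are affine, and $B_{i+1}=\beta B_i$.
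\item[(b)] For all $X$ near $(x_0,0)$ and all $\mathrm{DSF}_i\in\mathrm{RNI}(\Omega)$, the rule $v_{i+1}=\mathrm{DSF}_{i+1}(\beta gR_i)$ selects digits in $D$ and gives $|F(X)-H_i|\le2\Omega/B_i$.
\item[(c)] $K(n)=O(n/\log n)$ and $h(n)=n^{O(1)}$.
\end{itemize}
If $f$ satisfies a real polynomial equation of which $f(x_0)$ is a simple root, then (c) can be replaced by $K(n)=1$ and $h(n)=O(n)$.
\end{thm}

\begin{proof}
\emph{Normal form.}
In \eqref{eq:system}, write $t_j=u_j+\mathrm iu'_j$ with $u_j,u'_j$ real.
Introduce a vector $y$ of new unknowns, one for each coordinate of $x$ and one for each of $u_j$, $u'_j$, $e^{u_j}$, $\cos u'_j$, $\sin u'_j$, together with the equations that define them.
The real and imaginary parts of the $p_j$ become polynomials in $y$.
With $Z=(y,u,u')\in\R^m$, the whole system has the form $\Phi(Z)=(x,0)$.
Each coordinate of $\Phi$ is a polynomial in $y$ plus a linear combination of the five kinds of quantities just listed.

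At the solution $Z_0$ for $x_0$, the differential $d\Phi$ is invertible, because eliminating $y$ returns the Jacobian of \eqref{eq:system}.
Let $F$ be the coordinate of $\Phi^{-1}$ that represents $f$.
If $f$ is a simple root of $p(x,f)=0$, take instead $Z=y=(y',y'')$ and $\Phi(Z)=(y',p(y',y''))$.

\emph{Registers.}
Let $B_i=\beta^{i_0+i}$, where $i_0$ is chosen below.
Define checkpoints by $n_1=1$ and $n_{j+1}=n_j+\lceil\log_2(n_j+1)\rceil$, and let $i^*$ be the least checkpoint that is at least $i$.
Put $Z_i=Z_{i-1}+\Delta_iv_i$, where $v_i\in\Z^m$ and $\Delta_i$ is diagonal.
Its entries for the unknowns $y$, $u$, and $u'$ are, respectively,
\[
\frac1{B_i},\qquad
\frac{B_{i^*}}{B_i}\log\Bigl(1+\frac1{B_{i^*}}\Bigr),\qquad
\frac{B_{i^*}}{B_i}\,2\arctan\frac1{2B_{i^*}} .
\]
In the maximum norm, $\|B_i\Delta_i-I\|\le1/B_0$.

The registers hold $X$ and the values at $Z_i$ of $u_j$, $u'_j$, $e^{u_j}$, $\cos u'_j$, $\sin u'_j$, and of all monomials in $y$ up to the degree that occurs in $\Phi$.
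The monomials are updated by the binomial theorem.
For a digit coordinate $v$, the quantities $e^{u_j}$ and $\cos u'_j+\mathrm i\sin u'_j$ are multiplied by the powers with integer exponent $v\beta^{i^*-i}$ of
\[
1+\frac1{B_{i^*}}\qquad\text{and}\qquad\frac{2B_{i^*}+\mathrm i}{2B_{i^*}-\mathrm i},
\]
respectively.
All updates are therefore affine with rational multipliers.
The table needs two constants for each checkpoint, and $i^*-i=O(\log(i+1))$.
For a finite digit set this gives (c).
In the algebraic case there are no unknowns $u,u'$, so $K(n)=1$ and $h(n)=O(n)$.

Let $R_i=B_i(X-\Phi(Z_i))$, and let $H_i$ be the coordinate of $Z_i$ that represents $f$.
This gives (a).

\emph{Bounds.}
Put $\tau=2\Omega$, $v_{\max}=\lceil2\beta\tau+\Omega\rceil$, and $D=\{v\in\Z^m:\|v\|\le v_{\max}\}$.
Choose $\Sigma\in(0,1/8]$ with $\Sigma(\beta\tau+v_{\max})\le\Omega$.
Choose $g$ near $d\Phi(Z_0)^{-1}$, and a cube $O$ centered at $Z_0$, so that $\|g\,d\Phi-I\|\le\Sigma$ on $O$.
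Then
\begin{equation}\label{eq:proxy}
\|g(\Phi(Z)-\Phi(Z'))-(Z-Z')\|\le\Sigma\|Z-Z'\|\qquad(Z,Z'\in O).
\end{equation}
Let $U$ be a box about $(x_0,0)$ in the interior of $\Phi(O)$.
Take $i_0$ so large that $1/B_0\le\Sigma$, and that every word $w$ leads to a point $Z_w\in O$ with $\Phi(Z_w)\in U$.

Conditions (A1) and (A2) hold with $X_w=\Phi(Z_w)$.
By \eqref{eq:proxy}, for $w\in D^i$ the vector $B_{i+1}g(X_{wv}-X_w)$ differs from $v$ by at most $(2\Sigma+\Sigma^2)\|v\|\le\|v\|/2$.
This gives the upper bound in (A3).
The lower bound follows by taking for $v$ the sign vector of $(g^{-1})^{\mathsf T}\nu$.

Define the tail $T_i=B_i(\Phi^{-1}(X)-Z_i)$ and its proxy $T_i^p=gR_i$.
By \eqref{eq:proxy}, $\|T_i^p-T_i\|\le\Sigma\|T_i\|$.
For $X$ near $(x_0,0)$ we have $\|T_0\|\le\tau$.
If $\|T_i\|\le\tau$, then $\|v_{i+1}\|\le\beta(1+\Sigma)\tau+\Omega\le v_{\max}$, and
\[
T_{i+1}=\beta(T_i-T_i^p)+(\beta T_i^p-v_{i+1})+(I-B_{i+1}\Delta_{i+1})v_{i+1}
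\]
has norm at most $\beta\Sigma\tau+\Omega+\Sigma v_{\max}\le\tau$.
Induction proves (b).
\end{proof}

\section{Application}

Let $f$ be analytic on an open box.
We say that an affine DSM \emph{computes $f$ locally} if, on some smaller open box, $f$ is obtained by fixing zero or more operands of the function $F$ of that method.

\begin{cor}\label{cor:main}
\leavevmode
\begin{itemize}
\item[(a)] Some affine DSM computes $f$ locally if and only if $f$ is implicitly elementary at some point.
\item[(b)] Some rational affine DSM with bounded table size and $h(n)=2^{o(n)}$ computes $f$ locally if and only if $f$ is algebraic.
\item[(c)] Suppose $f$ is implicitly elementary at some point and is not algebraic. Every rational affine DSM with $h(n)=n^{O(1)}$ that computes $f$ locally has $K(n)\ge cn/\log n$ for some $c>0$ and all large $n$. Some such method has $K(n)=O(n/\log n)$.
\end{itemize}
\end{cor}

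\begin{proof}
Part (a) follows from Corollary~\ref{cor:elementary} and Theorem~\ref{thm:construction}.
If $F$ is algebraic, then so is its restriction to $y=y_0$: divide the equation of $F$ by the largest possible power of $y-y_0$, and then set $y=y_0$.
So if $f$ is not algebraic, Theorem~\ref{thm:table} applies to $F$.
This gives the necessity in (b) and the lower bound in (c).
The remaining claims follow from Theorem~\ref{thm:construction}, since an algebraic function is a simple root of its minimal equation at a generic point.
\end{proof}

Part (c) covers $\exp$, $\log$, $\sin$, and $\arctan$.
It also covers $x^a$ for irrational $a$, the Lambert $W$ function, and the solution of Kepler's equation with a fixed nonzero eccentricity.
The classical CORDIC table is thus within a factor $O(\log n)$ of the smallest table of any rational affine DSM with multipliers of polynomial length.

\begin{cor}
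No affine DSM computes any of the following functions locally: $\operatorname{erf}$, the exponential integral $\operatorname{Ei}$, the Airy function $\operatorname{Ai}$, a Bessel function $J_a$ with real $a\notin\Z+\frac12$, an elliptic integral $\int dx/\sqrt{x^3+ax+b}$ with $4a^3+27b^2\ne0$, or the Gamma function.
\end{cor}

\begin{proof}
For all but the last function, it is known that they are not implicitly elementary; see Jaoui and Kirby~\cite[Section~1]{JK} and the earlier work cited there.
An implicitly elementary function of one variable satisfies an algebraic differential equation, because the field $\EE$ in the proof of Lemma~\ref{lem:restrict} is finitely generated and closed under differentiation.
By H\"older's theorem~\cite{Holder}, the Gamma function satisfies no such equation.
Now apply Corollary~\ref{cor:main}(a).
\end{proof}

\section{Conclusion}

Within the class of affine DSM for analytic functions, the familiar division between algorithms is forced.
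With rational multipliers of polynomial length, algebraic functions need no table, and the other implicitly elementary functions need a table of order $n/\log n$.
No table helps with any remaining function.

These results concern one exact recurrence that serves every precision.
They do not restrict designs for a single word length, or designs whose number of registers grows with the precision.
Nor do they cover iterations that multiply registers together, such as Newton's method and the arithmetic-geometric mean, or methods that are correct only for specially constrained digit strings.

The multipliers in Theorem~\ref{thm:construction} have polynomial length, while those of CORDIC have a bounded number of nonzero bits.
We do not know whether that stronger restriction raises the lower bound from $n/\log n$ to $n$.

\begin{thebibliography}{99}

\bibitem{Borel}
A.~Borel.
\newblock {\em Linear Algebraic Groups}, second edition. Springer, 1991.

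\bibitem{CP}
M.~Charina and V.~Yu.~Protasov.
\newblock Analytic functions in shift-invariant spaces and analytic limits of level dependent subdivision.
\newblock arXiv:1907.05658, 2019.

\bibitem{Dasgupta}
S.~Dasgupta.
\newblock Ranks of matrices of logarithms of algebraic numbers I: the theorems of Baker and Waldschmidt--Masser.
\newblock arXiv:2303.02037, 2023.

\bibitem{DM94}
L.~van den Dries and C.~Miller.
\newblock On the real exponential field with restricted analytic functions.
\newblock {\em Israel Journal of Mathematics}, 85:19--56, 1994.

\bibitem{DM96}
L.~van den Dries and C.~Miller.
\newblock Geometric categories and o-minimal structures.
\newblock {\em Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{ES}
G.~Elekes and E.~Szab\'o.
\newblock How to find groups? (And how to use them in Erd\H{o}s geometry?)
\newblock {\em Combinatorica}, 32:537--571, 2012.

\bibitem{EL}
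M.~D.~Ercegovac and T.~Lang.
\newblock {\em Division and Square Root: Digit-Recurrence Algorithms and Implementations}. Kluwer, 1994.

\bibitem{FK}
D.-J.~Feng and A.~K\"aenm\"aki.
\newblock Self-affine sets in analytic curves and algebraic surfaces.
\newblock arXiv:1612.07136, 2016.

\bibitem{source}
W.~E.~Ferguson~Jr, J.~Bingham, L.~Erk\"ok, J.~R.~Harrison, and J.~Leslie-Hurd.
\newblock Digit serial methods with applications to division and square root (with mechanically checked correctness proofs).
\newblock arXiv:1708.00140, 2017.

\bibitem{Holder}
O.~H\"older.
\newblock Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen.
\newblock {\em Mathematische Annalen}, 28:1--13, 1887.

\bibitem{JK}
R.~Jaoui and J.~Kirby.
\newblock Integration in finite terms and exponentially algebraic functions.
\newblock arXiv:2510.26248, 2025.

\bibitem{Johansson}
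F.~Johansson.
\newblock Arbitrary-precision elementary functions in FLINT 3.7.
\newblock arXiv:2612.26963, 2026.

\bibitem{Kirby}
J.~Kirby.
\newblock Exponential algebraicity in exponential fields.
\newblock {\em Bulletin of the London Mathematical Society}, 42:879--890, 2010.

\bibitem{KP}
K.~Kurdyka and A.~Parusi\'nski.
\newblock Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture.
\newblock {\em Advanced Studies in Pure Mathematics}, 43:137--177, 2006.

\bibitem{Muller94}
J.-M.~Muller.
\newblock Some characterizations of functions computable in on-line arithmetic.
\newblock {\em IEEE Transactions on Computers}, 43:752--755, 1994.

\bibitem{MullerBook}
J.-M.~Muller.
\newblock {\em Elementary Functions: Algorithms and Implementation}, third edition. Birkh\"auser, 2016.

\bibitem{Rosenlicht}
M.~Rosenlicht.
\newblock On Liouville's theory of elementary functions.
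\newblock {\em Pacific Journal of Mathematics}, 65:485--492, 1976.

\bibitem{Volder}
J.~E.~Volder.
\newblock The CORDIC trigonometric computing technique.
\newblock {\em IRE Transactions on Electronic Computers}, EC-8:330--334, 1959.

\bibitem{Waldschmidt}
M.~Waldschmidt.
\newblock Transcendance et exponentielles en plusieurs variables.
\newblock {\em Inventiones Mathematicae}, 63:97--127, 1981.

\end{thebibliography}
\end{document}
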